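# A SHORT PROOF OF THE MIRROR GAP DICHOTOMY IN DISCRETE DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete diffusion sampler draws coordinates independently at each step, so it makes errors even when its denoiser is exact. The sum of these errors bounds the **Mirror Gap**, the KL divergence between the training and sampling distributions at a given time. Anonymous (2026) proved a dichotomy: either this bound is an equality for all full-support data distributions, or two such distributions agree in every stepwise error and have different gaps. We give a short proof of the full statement, including the existence of one pair that works at all such times. The proof follows a line segment of data distributions and uses partial fractions, a linear differential inequality, and the inverse function theorem. It needs no expansions or asymptotic estimates. A separate calculation shows that, for a sampler with $T$ steps, sequences of length at most $4T$ suffice.

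## 1 INTRODUCTION

Discrete diffusion models generate data by reversing a corruption process (Austin et al., 2021). To update many coordinates in parallel, the sampler replaces each reverse transition by the product of its marginals. The resulting **stepwise errors** add up to a KL divergence between path laws, which is a standard upper bound on sampling error (Park et al., 2025; Li & Cai, 2025). The bound can be loose, because different paths can lead to the same state.

One might hope to recover the true error from the whole list of stepwise errors. Anonymous (2026, Theorem 1) shows that this is possible only when their sum is always exact. That proof first introduces a measurability criterion for posteriors. It then builds weak interactions among $r$ coordinates, computes second-order KL expansions using martingales, and compares growth rates as $r\to\infty$. None of these objects appears in the statement, which raises a question:

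> *Does the dichotomy follow directly from the form of the errors, without computing them on any example?*

We show that it does. Call the difference between the bound and the gap the **slack**. Along a segment from the uniform law to any full-support data law, suppose the slack is a linear combination of the stepwise errors. We prove that its derivative is then at most a constant times its value. It starts at zero, so it stays at zero. A nonzero slack is therefore not such a combination, and concatenating independent blocks lets us change it while holding every error fixed.

Sections 2 and 3 contain the complete proof. Appendix A, which that proof does not use, decides which case holds for a given schedule and bounds the required length.

## 2 DISCRETE DIFFUSION AND THE MIRROR GAP

### 2.1 Forward and Reverse Path Laws

Fix a finite alphabet $\mathcal V$, a grid $0=t_0<\dots<t_T=1$, and finite-state Markov kernels $K_1,\dots,K_T$. Write $\mathbf z_i=(z_i^1,\dots,z_i^L)$ for the state at time $t_i$, and $\omega=(\mathbf z_0,\dots,\mathbf z_T)$ for a path. Throughout, a **data law** $q$ is a distribution with full support on $\mathcal V^L$, for some length $L$. It defines a **forward law** and an **oracle sampler law**:

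$$
\mathbf Q(\omega)=q(\mathbf z_0)\prod_{i=1}^T\prod_{\ell=1}^L K_i(z_{i-1}^\ell,z_i^\ell),
\qquad
\mathbf P(\omega)=\mathbf Q(\mathbf z_T)\prod_{i=1}^T\prod_{\ell=1}^L \mathbf Q(z_{i-1}^\ell\mid \mathbf z_i).
\tag{1}
$$

Their marginals at time $t_k$ are $Q_k$ and $P_k$. The kernels may have zero entries, and $\mathbf z_T$ may depend on the data.

Call a one-coordinate path *admissible* if it starts in $\mathcal V$ and all its transitions have positive probability. Since $q$ has full support, a state is reachable under $\mathbf Q$ exactly when each of its coordinates is. Hence the sampler visits only reachable states, and both laws in (1) have the same support $\Omega$: the paths whose coordinates are all admissible. At a given length, $\Omega$ does not depend on $q$. All sums below run over $\Omega$ or over reachable states.

### 2.2 Stepwise Errors, Gap, and Slack

The **total step errors** and the **KL Mirror Gap** are

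$$
E_i=\mathbb E_{\mathbf Q}\log\frac{\mathbf Q(\mathbf z_{i-1}\mid\mathbf z_i)}{\prod_\ell \mathbf Q(z_{i-1}^\ell\mid\mathbf z_i)},
\qquad
\mathrm{MG}_k=D_{\mathrm{KL}}(Q_k\|P_k).
\tag{2}
$$

The **error profile** is $(e_1,\dots,e_T)$, where $e_i=E_i/L$.

Both path laws are Markov in reverse time and agree at $t_T$. The KL divergence between their laws of $(\mathbf z_k,\dots,\mathbf z_T)$ is therefore $\sum_{i>k}E_i$. Conditioning on $\mathbf z_k$ first gives a formula for the slack:

$$
C_k\overset{\text{def}}{=}\sum_{i>k}E_i-\mathrm{MG}_k
=\mathbb E_{\mathbf Q}\log\frac{\mathbf Q(\mathbf z_{>k}\mid\mathbf z_k)}{\mathbf P(\mathbf z_{>k}\mid\mathbf z_k)}
=\sum_{\mathbf z}Q_k(\mathbf z)\,D_{\mathbf z}.
\tag{3}
$$

Here $D_{\mathbf z}\ge0$ is the KL divergence between the two conditional laws of $\mathbf z_{>k}$ given $\mathbf z_k=\mathbf z$. In particular, $C_k\ge 0$.

**Additivity.** For a concatenation $q\otimes\tilde q$ of independent blocks, both laws in (1) factor over the blocks. Thus $E_i$, $\mathrm{MG}_k$, and $C_k$ add over blocks. They vanish at length one, where $\mathbf P=\mathbf Q$, and hence at the uniform law of any length.

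## 3 PROVING THE DICHOTOMY

**Theorem 1** (Anonymous, 2026)**.** *Fix the kernels $K_1,\dots,K_T$. For each $0\le k<T$, exactly one of the following holds.*

1. **Universal equality.** *Every data law, of every length $L$, satisfies $\mathrm{MG}_k=L\sum_{i>k}e_i$.*
2. **Non-identifiability.** *Two data laws of a common finite length share the whole profile $(e_1,\dots,e_T)$ and have different values of $\mathrm{MG}_k$.*

*Moreover, a single pair of data laws works for all $k$ in case 2.*

**Proof notation.** Given a data law $q$, let $\eta$ be the uniform law of the same length and put

$$
q_s=(1-s)\eta+sq,\qquad 0\le s\le1.
$$

We evaluate the objects of Section 2 at $q_s$ and regard them as functions of $s$. A prime denotes $d/ds$. By (1), each $\mathbf Q(\omega)$ is affine in $s$, and each ratio inside a logarithm in (2) and (3) is a rational function of $s$, finite and positive on $[0,1]$.

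Our first claim says that a linear identity among such expressions remains true when we differentiate only the logarithms.

**Claim 3.1 (Differentiating only the logarithms).** *Take finitely many real affine functions $a_j$ and real rational functions $R_j$, with each $R_j$ finite and positive on $[0,1]$. If $\sum_j a_j\log R_j=0$ on $[0,1]$, then $\sum_j a_j(\log R_j)'=0$ there.*

*Proof.* Factoring over $\mathbb C$ gives $(\log R_j)'=\sum_\alpha n_{j\alpha}/(s-\alpha)$, where $\alpha$ runs over the zeros and poles of all the $R_j$ and the $n_{j\alpha}$ are integers. Define the affine functions $m_\alpha=\sum_j n_{j\alpha}a_j$. Differentiating the hypothesis twice gives

$$
0=\sum_\alpha\left(\frac{2m_\alpha'}{s-\alpha}-\frac{m_\alpha(s)}{(s-\alpha)^2}\right)
=\sum_\alpha\left(\frac{m_\alpha'}{s-\alpha}-\frac{m_\alpha(\alpha)}{(s-\alpha)^2}\right).
$$

By uniqueness of partial fractions, $m_\alpha'=m_\alpha(\alpha)=0$, so every $m_\alpha$ is identically zero. Hence $\sum_j a_j(\log R_j)'=\sum_\alpha m_\alpha(s)/(s-\alpha)=0$. □

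Differentiating only the logarithms sends every step error to zero. The next claim uses this to separate the slack from the errors.

**Claim 3.2 (A nonzero slack is not a linear combination of the errors).** *If $C_k(q)>0$, there are no constants $c_i$ such that $C_k(q_s)=\sum_{i=1}^T c_iE_i(q_s)$ for all $s\in[0,1]$.*

*Proof.* Suppose such constants exist. Applying Claim 3.1 to (2) and (3) gives

$$
\mathbb E_{\mathbf Q}\left[\left(\log\frac{\mathbf Q(\mathbf z_{>k}\mid\mathbf z_k)}{\mathbf P(\mathbf z_{>k}\mid\mathbf z_k)}\right)'\right]
=\sum_i c_i\,\mathbb E_{\mathbf Q}\left[\left(\log\frac{\mathbf Q(\mathbf z_{i-1}\mid\mathbf z_i)}{\prod_\ell \mathbf Q(z_{i-1}^\ell\mid\mathbf z_i)}\right)'\right].
$$

The right side is zero, because any two functions $X,Y$ of the path satisfy

$$
\mathbb E_{\mathbf Q}\big[(\log\mathbf Q(X\mid Y))'\big]=\sum_y\mathbf Q(y)\Big(\sum_x\mathbf Q(x\mid y)\Big)'=0.
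$$

The left side is $\sum_{\mathbf z}Q_k(\mathbf z)D_{\mathbf z}'$, because the weights $\mathbf Q(\mathbf z_{>k}\mid\mathbf z_k)$ in $D_{\mathbf z}$ are products of forward kernels and do not depend on $s$. So this sum vanishes, and the product rule applied to (3) leaves

$$
C_k'=\sum_{\mathbf z}Q_k'(\mathbf z)\,D_{\mathbf z}\le M\,C_k,
\qquad
M=\max_{\mathbf z,\ s\in[0,1]}\frac{|Q_k'(\mathbf z)|}{Q_k(\mathbf z)}<\infty,
$$

where the inequality uses $D_{\mathbf z}\ge0$. Thus $e^{-Ms}C_k$ is nonincreasing, and $C_k(q)\le e^MC_k(\eta)=0$, a contradiction. □

It remains to match the errors exactly.

*Proof of Theorem 1.* Case 1 determines the gap from the length and the profile, so it excludes case 2. Let $\mathcal I$ be the set of $k$ at which case 1 fails, and assume it is nonempty. Each $k\in\mathcal I$ has a data law with $C_k>0$. Slacks are nonnegative and additive, so concatenating these laws gives one $q$ with $C_k(q)>0$ for all $k\in\mathcal I$. Define

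$$
\Gamma(s)=(E_1,\dots,E_T,C_0,\dots,C_{T-1})(q_s)\in\mathbb R^{2T},
\qquad
U=\operatorname{span}\{\Gamma'(s):0<s<1\}.
$$

Since $\Gamma(0)=0$, the curve $\Gamma$ lies in $U$.

Let $U_0\subseteq U$ be the subspace on which all $E$-coordinates vanish. For $k\in\mathcal I$, the $C_k$-coordinate is not identically zero on $U_0$. Otherwise it would be a linear combination of the $E$-coordinates on $U$, contrary to Claim 3.2. A real vector space is not a finite union of proper subspaces, so some $w\in U_0$ has a nonzero $C_k$-coordinate for every $k\in\mathcal I$.

Put $n=\dim U\le 2T$ and define $\Phi:(0,1)^n\to U$ by

$$
\Phi(s_1,\dots,s_n)=\Gamma(s_1)+\dots+\Gamma(s_n).
$$

By additivity, this vector lists the errors and slacks of the data law $q_{s_1}\otimes\dots\otimes q_{s_n}$. At some point the vectors $\Gamma'(s_1),\dots,\Gamma'(s_n)$ form a basis of $U$. By the inverse function theorem, the image of $\Phi$ contains a nonempty open subset of $U$, and hence two points differing by a nonzero multiple of $w$.

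The two corresponding data laws have the same length and the same errors, but different slacks at every $k\in\mathcal I$. By (3), their gaps differ at every $k\in\mathcal I$. □

## 4 RELATED WORK

**The original proof.** Theorem 1 is due to Anonymous (2026, Appendix C.2), whose proof is the only earlier one we know. We keep three of its ideas: the decomposition (3), the use of independent blocks, and exact matching by local inversion in a generic direction. Claims 3.1 and 3.2 replace the rest. They remove the need for the posterior criterion, the generic clean statistic, the high-order interactions, the martingale score expansions, and the comparison of growth rates. Because Claim 3.2 concerns the exact errors, there is also no need to check that ranks survive remainder terms.

**Pathwise and marginal errors.** The step error in (2) is a conditional total correlation, a quantity used to analyze parallel sampling by Park et al. (2025), Yoo et al. (2025), and Lavenant & Zanella (2025), among others. For masked diffusion, Amin et al. (2026) isolate the slack at the final output. They also show that, with an exact denoiser, temperature one is generically not a stationary point of the output KL. Claim 3.2 rests on a related contrast: exact conditionals are stationary for the stepwise log-losses, but need not be for the marginal one.

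**Classical tools.** Comparing poles to analyze identities among logarithms is a standard device in Liouville's theory of elementary functions (see Rosenlicht, 1976), and Claim 3.1 is an elementary instance. Claim 3.2 combines it with the fact that a score has mean zero and with Grönwall's argument. Our contribution is their application to this problem.

## 5 DISCUSSION

The dichotomy follows from a few structural facts. The forward law is linear in the data law, and its transitions do not depend on the data. The sampler is built from exact conditionals of that law. Both laws factor over independent blocks. These facts suffice without knowing which schedules have slack. When that information is wanted, Appendix A shows that two tokens are enough to obtain it. We do not know whether the length bound $4T$ can be replaced by a constant.

## A DECIDING WHICH CASE HOLDS

This appendix recovers the posterior criterion and the continuous-time corollary of Anonymous (2026), and adds a length bound. The proofs of Claim A.1(a) and Corollary 2 follow that paper. The two-token calculation in Claim A.1(b) is new to our knowledge.

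### A.1 Two Tokens Detect the Slack

**Setting.** Let $\mu$ be the one-coordinate forward law with uniform data, and let $\nu_i=\mu(z_0=\cdot\mid z_i)\in\mathbb R^{\mathcal V}$. The **posterior criterion** holds at $k$ if, along admissible paths, every $\nu_i$ with $i>k$ is a function of $z_k$. For $\varepsilon\ge0$, define the two-token law $q^\varepsilon(x,y)\propto1+\varepsilon\mathbf 1\{x=y\}$.

**Claim A.1 (The criterion decides the case).**

*(a) If the criterion holds at $k$, then $C_k=0$ for every data law.*

*(b) If it fails at $k$, then $C_k(q^\varepsilon)>0$ for all sufficiently small $\varepsilon>0$.*

*Proof.* For a data law $q$, put $h(\nu^1,\dots,\nu^L)=\sum_{\mathbf x}q(\mathbf x)\prod_\ell\nu^\ell(x^\ell)$. Let $\boldsymbol\nu_i$ list the posteriors of the $L$ coordinates at index $i$. Let $\boldsymbol\nu_i^{(\ell)}$ be this list with its $\ell$th entry taken at index $i-1$ instead. Since $\mathbf Q=|\mathcal V|^Lq(\mathbf z_0)\,\mu^{\otimes L}$, Bayes' rule and the Markov property give

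$$
\mathbf Q(\mathbf z_{i-1}\mid\mathbf z_i)=\frac{h(\boldsymbol\nu_{i-1})}{h(\boldsymbol\nu_i)}\prod_\ell\mu(z_{i-1}^\ell\mid z_i^\ell),
\qquad
\mathbf Q(z_{i-1}^\ell\mid\mathbf z_i)=\frac{h(\boldsymbol\nu_i^{(\ell)})}{h(\boldsymbol\nu_i)}\,\mu(z_{i-1}^\ell\mid z_i^\ell).
$$

Consequently,

$$
\Lambda\overset{\text{def}}{=}\frac{\mathbf P(\mathbf z_{\ge k})}{\mathbf Q(\mathbf z_{\ge k})}
=\prod_{i>k}\frac{\prod_\ell h(\boldsymbol\nu_i^{(\ell)})}{h(\boldsymbol\nu_{i-1})\,h(\boldsymbol\nu_i)^{L-1}}.
\tag{4}
$$

By (3), $C_k=0$ exactly when $\Lambda$ is a function of $\mathbf z_k$ on $\Omega$. This proves (a).

For (b), take $q=q^\varepsilon$, so that $h(\nu,\tilde\nu)\propto1+\varepsilon\langle\nu,\tilde\nu\rangle$. The normalizing constant cancels in (4). For an admissible path $\alpha$, let $\Delta(\alpha)=(\nu_i-\nu_{i-1})_{i>k}$ be its vector of posterior increments. When the two coordinates follow $\alpha$ and $\beta$, (4) gives

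$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\log\Lambda(\alpha,\beta)=-\langle\Delta(\alpha),\Delta(\beta)\rangle.
\tag{5}
$$

If the criterion fails, there are admissible $\alpha,\beta$ with the same state at index $k$, hence the same $\nu_k$, but different $\nu_i$ for some $i>k$. Then $\|\Delta(\alpha)-\Delta(\beta)\|^2>0$, so (5) cannot take one value on all of $(\alpha,\alpha)$, $(\alpha,\beta)$, and $(\beta,\beta)$. These three paths share $\mathbf z_k$, and $\Lambda=1$ at $\varepsilon=0$. Hence $\Lambda$ is not a function of $\mathbf z_k$ for any sufficiently small $\varepsilon>0$. □

**Corollary 1 (Length bound).** *The simultaneous pair in Theorem 1 can be chosen with length at most $4T$.*

*Proof.* By Claim A.1, one small $\varepsilon>0$ gives $C_k(q^\varepsilon)>0$ for all $k\in\mathcal I$. Use $q=q^\varepsilon$ in the proof of Theorem 1. Each resulting law consists of $n\le2T$ blocks of length two. □

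### A.2 Continuous-Time Corruption

**Setting.** Let $\mathsf A$ be a Markov generator on a finite set containing $\mathcal V$, with $|\mathcal V|\ge2$. Take $T\ge2$ and noise levels $0=u_0<\dots<u_{T-1}<\infty$. Set $K_i=e^{(u_i-u_{i-1})\mathsf A}$ for $i<T$, and $K_T=\lim_{u\to\infty}e^{u\mathsf A}$. Assume that the rows of $K_T$ indexed by $\mathcal V$ all equal one law $\pi$. Masked and uniform diffusion are examples.

**Corollary 2** (Anonymous, 2026)**.** *In this setting, universal equality holds at $k=T-1$, and non-identifiability holds simultaneously at all $k\le T-2$.*

*Proof.* The posterior $\nu_T$ is constant, so the criterion holds at $T-1$.

Suppose it holds at some $k\le T-2$. Fix $y_*$ with $\pi(y_*)>0$, which is reachable from every clean symbol. Recall that, for $0<u<\infty$, the entry $e^{u\mathsf A}(a,y)$ is positive exactly when $y$ is reachable from $a$, including $y=a$.

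Any possible value $y$ of $z_{k+1}$ is reachable from some $a\in\mathcal V$. Then $(z_k,z_{k+1})$ takes both values $(a,y)$ and $(a,y_*)$ on admissible paths, so $y$ and $y_*$ have the same posterior. Thus $\nu_{k+1}$ is constant, and the rows of $e^{u_{k+1}\mathsf A}$ indexed by $\mathcal V$ coincide. This is impossible, since a matrix exponential is invertible. Claim A.1 and Theorem 1 complete the proof. □
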